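# A threshold for identifying generic dynamic relations from sampled covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an exact linear relation among $p$ continuous-time stationary signals, with $m$ inputs and order $d$, can be identified from the covariances of their samples if nothing is known about the environment that drives it. For generic relations the answer changes at an explicit number of signals $p_*(m,d)$, which equals $\sqrt{m^2+2md}$ when $d\ge4m$. Suppose $p\ge p_*+3/2$ and the process meets an excitation condition, which holds on an open dense set of spectra. Then, at any sampling period, the relation is unique among those with no more inputs and no higher order, up to the substitutions $s\mapsto\tau s$ and $s\mapsto\tau/s$. If $d>m$ and only rational spectra whose poles stay distinct under sampling are admitted, this ambiguity disappears, and so does aliasing. For $p\le p_*-1/2$ and nondegenerate spectra, identification fails at every sampling period. The proofs rest on the quadratic conservation laws of the relation, which survive sampling and which we count exactly.

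## I. Introduction

Consider a network in which $p$ stationary signals $\zeta=(u',y')'$ are recorded every $h$ time units. The $m$ entries of $u$ determine those of $y$ through a transfer function $T(s)$ of McMillan degree $d$. The rest of the network, with its noise sources and feedback loops, shapes the spectrum of $u$ in a way that we do not know. We wish to recover $T$, taking the covariances of the samples as known exactly.

In continuous time, $T$ can be read from the kernel of the spectral density. Georgiou and Lindquist [1] observed that sampling typically destroys this kernel. Their remedy is to lift a state-space model of the time series to continuous time by a principal matrix logarithm; see also [2]. This requires a finite-dimensional model of the environment as well as of $T$. It also requires that the chosen logarithm be the right one, which is the aliasing problem [3], [4]. The question remains whether the samples determine the relation itself, whatever surrounds it.

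We show that the answer depends on the number of signals, and that the critical number does not involve $h$. Although the linear equations are lost in sampling, the quadratic identities that they imply are kept. With enough signals, these identities determine a generic relation up to a change of time scale. The threshold is

$$
p_*(m,d)=\begin{cases}
d+m, & d\le m,\\
(d+5m)/3, & m\le d\le 4m,\\
\sqrt{m^2+2md}, & d\ge 4m.
\end{cases}\tag{1}
$$

For generic relations we prove identifiability when $p\ge\min\{d+m,\;p_*+\frac32\}$, under an excitation condition and among relations that are no more complex. We prove that it fails when $p\le p_*-\frac12$, under a nondegeneracy condition on the spectrum. At most two values of $p$ are left undecided. For example, with three inputs and order $100$, 27 signals suffice however slowly they are sampled, while 24 do not suffice however fast they are sampled.

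The paper is organized as follows. Section II introduces the subspace that contains all covariances of a given relation. Section III counts the conservation laws that define it. Section IV contains the main result, Theorem 2, and its consequence for aliasing. Section V proves the converse, and Section VI discusses earlier work and limitations.

## II. Dynamic relations and covariance span

A prime denotes transposition without conjugation. Spaces of vectors and matrices are complex, and $\mathbb P=\mathbb C\cup\{\infty\}$. We write $v\circ w:=vw'+wv'$. As a quadratic form, this is a product of two linear forms. Hence every symmetric matrix of rank at most two has this form, and a nonzero $v\circ w$ determines $v$ and $w$ up to order and reciprocal scaling.

For $\varepsilon=\pm1$, a matrix is *$\varepsilon$-symmetric* if $X'=\varepsilon X$. A subscript $\varepsilon$ selects the $\varepsilon$-symmetric elements of a space. We put $t_\varepsilon(k):=k(k+\varepsilon)/2$, so that
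$$t_\varepsilon(k+l)=t_\varepsilon(k)+t_\varepsilon(l)+kl .$$
The $\varepsilon$-symmetric $k\times k$ matrices form a space of dimension $t_\varepsilon(k)$. Those of rank $r$, if any, have codimension $t_\varepsilon(k-r)$.

Let $1\le m<p$, $d\ge1$ and $n:=d+m$. Let $T(s)=C(sI-\Gamma)^{-1}B+D$ be a real minimal realization, not necessarily stable, with state $x$. With $\xi=(x',u')'$, the relation reads
$$
E\dot\xi=A\xi,\quad \zeta=M\xi,\qquad
E=\begin{pmatrix}I&0\end{pmatrix},\quad A=\begin{pmatrix}\Gamma&B\end{pmatrix},\quad M=\begin{pmatrix}0&I\\C&D\end{pmatrix}.
$$
We allow any real triple $(E,A,M)$ of these sizes, and set
$$\mathcal X(s):=\ker(sE-A),\qquad \mathcal X(\infty):=\ker E,\qquad \mathcal V(s):=M\mathcal X(s).$$
The triple is *minimal* if $\mathcal X(s)$ and $\mathcal V(s)$ have dimension $m$ for all $s\in\mathbb P$. Every minimal triple takes the form above after a change of basis in $\xi$ and a reordering of $\zeta$. Away from the poles, $\mathcal V(s)$ is then the graph of $T(s)$.

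We call $\mathcal V$ a *relation of type $(p,m,d)$*. It is a holomorphic map from $\mathbb P$ to the Grassmannian, and its degree is the McMillan degree $d$ [8]. Its *rescalings* are the relations $\mathcal V(\tau s)$ and $\mathcal V(\tau/s)$ with real $\tau\ne0$. *Generic* means outside a proper algebraic subset of the triples or, equivalently here, of the parameters $(\Gamma,B,C,D)$.

By Kronecker's theorem [9, Ch. XII], the pencil of a minimal triple is equivalent over $\mathbb R$ to a direct sum of $m$ blocks $s(I\;\,0)-(0\;\,I)$. The blocks have sizes $d_j\times(d_j+1)$, with $d_j\geq0$ and $\sum d_j=d$, and their kernels are spanned by $(1,s,\dots,s^{d_j})'$. So the spaces $\mathcal X(s)$ span $\mathbb C^n$. Also, for finite $s$, the space $\mathcal V(s)$ has a basis of real polynomial vectors $N_1(s),\dots,N_m(s)$ of degree at most $d$.

The central object of the paper is the *covariance span*
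$$
\mathcal L:=\operatorname{span}\{vw' : v\in\mathcal V(s),\ w\in\mathcal V(-s),\ s\in\mathbb P\}.
$$
It is closed under transposition, and $\mathcal L_+$ is spanned by the corresponding products $v\circ w$. A matrix $S$ is a *conservation law*, or simply a law, if $\operatorname{tr}(S'Y)=0$ for all $Y\in\mathcal L$.

**Lemma 1.** *For a minimal triple, let $\mathcal N:=\{X: AXE'+EXA'=0\}$.*

*i) $\mathcal L=M\mathcal NM'$, and any $2d+1$ distinct finite values of $s$ suffice to span $\mathcal L$.*

*ii) $\dim\mathcal N_\varepsilon=\ell_\varepsilon:=t_\varepsilon(n)-t_\varepsilon(d)=md+t_\varepsilon(m)$.*

*iii) $S$ is a law if and only if, for some $K$,*
$$M'SM=A'KE+E'KA.\tag{2}$$
*The matrix $K$ is unique, and it is $\varepsilon$-symmetric if $S$ is.*

*Proof.* Clearly $\alpha\beta'\in\mathcal N$ for $\alpha\in\mathcal X(s)$ and $\beta\in\mathcal X(-s)$. In Kronecker form, the equation for the $(j,j')$ block of $X$ is $X_{k+1,l}+X_{k,l+1}=0$. Its solutions are $X_{kl}=(-1)^lc_{k+l}$, with $d_j+d_{j'}+1\le 2d+1$ free parameters. The product of the kernel vectors at $s$ and $-s$ corresponds to $c_k=s^k$. A Vandermonde argument now gives i).

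Summing over the blocks, $\dim\mathcal N=2md+m^2=n^2-d^2$. Hence $X\mapsto AXE'+EXA'$ is onto $\mathbb C^{d\times d}$. This map commutes with transposition, which gives ii). Its adjoint $K\mapsto A'KE+E'KA$ is injective and has the annihilator of $\mathcal N$ as its range, which gives iii). ∎

Equation (2) says that $\zeta'S\zeta=\frac{d}{dt}(x'Kx)$ along trajectories, whence the name.

Now let $\zeta$ be a real, zero-mean stationary process with integrable spectral density $\Phi$ and covariance $R(t)=\frac1{2\pi}\int e^{i\omega t}\Phi(i\omega)\,d\omega$. It *obeys* $\mathcal V$ if $\operatorname{range}\Phi(i\omega)\subset\mathcal V(i\omega)$ a.e. The samples have covariances $R_k:=R(kh)$ and spectral density
$$
\Psi(e^{i\theta})=\frac1h\sum_{k\in\mathbb Z}\Phi(i\omega_k),\qquad \omega_k:=\frac{\theta+2\pi k}{h}.
$$
Since $\mathcal V(-i\omega)$ is the conjugate of $\mathcal V(i\omega)$, we have $\Phi(i\omega)\in\mathcal L$ a.e. Therefore
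$$R_k\in\mathcal L\quad\text{for all $k$ and all $h$.}\tag{3}$$
We call $\Phi$ *informative* if the matrices $R_k+R_k'$ span $\mathcal L_+$. This is our excitation condition.

If $\Phi$ is rational, then
$$R(t)=\sum_\lambda P_\lambda(t)e^{\lambda t},\qquad t\ge0,\tag{4}$$
where $\lambda$ runs over the poles of $\Phi$ in the left half-plane and the $P_\lambda$ are nonzero matrix polynomials. The period $h$ is *non-pathological* for $\Phi$ if the numbers $e^{\lambda h}$ are distinct. This places no bound on the frequencies of the poles.

**Proposition 1.** *Fix a relation and $h>0$. Among the densities that obey the relation, the informative ones form an open dense set in the $L^1$ norm. This set contains rational densities for which $h$ is non-pathological. If $m=1$, it contains every nonzero density of that kind.*

*Proof.* Let $\Phi$ be rational with $h$ non-pathological, and let $S=S'$ satisfy $\operatorname{tr}(SR_k)=0$ for all $k$. By (4), $\operatorname{tr}(SP_\lambda)\equiv0$ for each $\lambda$, so $\operatorname{tr}(S\Phi(s))\equiv0$. The density is informative if this forces $S$ to be a law. That is so for $m=1$, since $\Phi(s)$ is then a nonzero scalar multiple of $N_1(s)N_1(-s)'$.

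For general $m$, let $v_j(s)$ run over the vectors $N_a$, $N_a+N_b$ and $N_a+sN_b$ with $a<b$. For finite $s\ne0$, the products $v_j(s)v_j(-s)'$ span $\mathcal V(s)\otimes\mathcal V(-s)$. Choose real stable polynomials $q_j$ of degree $2d+3$ such that $e^{\lambda h}$ takes distinct values at all their roots, counted with multiplicity. Put
$$\Phi_0(s):=\sum_j\frac{v_j(s)v_j(-s)'}{q_j(s)q_j(-s)}.$$
If $\operatorname{tr}(S\Phi_0)\equiv0$, then the polynomial $v_j(-s)'Sv_j(s)$, of degree at most $2d+2$, vanishes at the roots of $q_j$. So it vanishes identically, $S$ is a law, and $\Phi_0$ is informative.

Informativeness is the nonvanishing of a minor formed from finitely many $R_k$, so it is an open condition. Along $\Phi+\eta\Phi_0$, one such minor is a polynomial in $\eta$ with nonzero leading coefficient. This proves density. ∎

## III. Counting conservation laws

We use the theorem on the dimension of fibres [10, Lecture 11] in the following form. Suppose that a constructible set of pairs, consisting of a complex triple and an auxiliary object, has dimension at most $f$ plus the dimension of the space of triples. Then its fibre over a generic triple has dimension at most $f$, and is empty if $f<0$. A proper complex algebraic set cannot contain all real triples, so the same holds for generic real triples.

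**Lemma 2.** *Let $Q$ be $\varepsilon$-symmetric of rank $\rho$. Among matrices $W$ with $q$ columns, consider those with $\operatorname{rank}(QW)=j$ and $\operatorname{rank}(W'QW)=g$. This set is empty unless $g\le j\le q$ and $2j-g\le\rho$. Its codimension is at least*
$$(q-j)(\rho-j)+t_\varepsilon(j-g).$$

*Proof.* After factoring out $\ker Q$, we may assume that $Q$ is invertible. The inequality $2j-g\le\rho$ is Sylvester's. The matrices $W$ of rank $j$ have codimension $(q-j)(\rho-j)$. Up to column permutations they have the form $W_0(I\;\,Z)$, with $W_0$ of full column rank $j$. The map $W_0\mapsto W_0'QW_0$ is a submersion into the $\varepsilon$-symmetric matrices, because $W_0'Q$ has full row rank. So prescribing its rank adds $t_\varepsilon(j-g)$ to the codimension. ∎

Let $p\le n$, and put
$$\kappa:=n-p,\qquad \chi_\varepsilon:=t_\varepsilon(p)-\ell_\varepsilon,\qquad \mu:=\max\{d-2\kappa,\,0\}.$$
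By Lemma 1 there are at least $\chi_\varepsilon$ independent $\varepsilon$-symmetric laws.

There is a second source of laws. Suppose that $M$ is onto, and let
$$\mathcal K:=\{k\in\mathbb C^d: k'E\xi=k'A\xi=0\ \text{ for all }\xi\in\ker M\}.$$
Then $\dim\mathcal K\ge\mu$, and each $k\in\mathcal K$ gives a first-order differential equation in $\zeta$ alone. For $K\in\mathcal K\otimes\mathcal K$, the right side of (2) annihilates $\ker M$ on both sides, so (2) defines a law $S$. We call these laws *elementary*. At least $t_\varepsilon(\mu)$ independent ones are $\varepsilon$-symmetric. Generically, the larger of the two bounds is exact.

**Theorem 1.** *For a generic relation with $p\le n$, the $\varepsilon$-symmetric laws form a space of dimension $\max\{\chi_\varepsilon,\,t_\varepsilon(\mu)\}$.*

*Proof.* Only the upper bound remains. Write $t=t_\varepsilon$, and consider triples with $M$ onto. Equation (2) is $W'QW=0$ for
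$$W=\begin{pmatrix}E\\A\\M\end{pmatrix},\qquad Q=\begin{pmatrix}0&K&0\\K&0&0\\0&0&-S\end{pmatrix}.$$
Let $k=\operatorname{rank}K$, $z=\operatorname{rank}S$ and $j=\operatorname{rank}(QW)$. Then $j\ge\operatorname{rank}(SM)=z$, and $e:=2k+z-2j\ge0$ by Lemma 2. By the same lemma, for a generic triple the solutions $(K,S)$ with these ranks have dimension at most
$$f=t(d)-t(d-k)+t(p)-t(p-z)-(n-j)(2k+z-j)-t(j).$$
With $a=d-k$, $b=p-z$ and $c=n-j$, all nonnegative, this becomes
$$f=\chi_\varepsilon+t(c)-t(a)-t(b)-ce .$$

If $c-a\le e$, then $t(c)-t(a)\le ce$, and so $f\le\chi_\varepsilon$.

If $c-a>e$, then lowering both $k$ and $j$ by one leaves $e$ and $c-a$ unchanged and raises $f$ by $c-a-e$. It therefore suffices to bound $f$ when $j=z$, in which case $k=(z+e)/2\ge0$. There
$$
f=k(d-2\kappa-k)+t(k)-be\;\le\;k(\mu-k)+t(k)=t(\mu)-t(\mu-k).
$$
This is at most $t(\mu)$, since $t$ is nonnegative on the integers. ∎

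## IV. From covariances back to continuous time

We shall recognize the products $v\circ w$ inside $\mathcal L_+$ by their low rank. The difficulty is that, for $p<n$, the map $X\mapsto MXM'$ may lower the rank, so that $\mathcal L_+$ may contain other matrices of rank two. The next lemma shows that these form a family of smaller dimension.

In this section $t=t_+$, $\ell=\ell_+$ and $\nu=\sqrt{m^2+2md}$. We assume
$$p\ge\min\{n,\;p_*+\tfrac32\}.\tag{5}$$

**Lemma 3.** *Under (5), a generic triple has the following properties.*

*i) The matrices of rank $r$ in $\mathcal N_+$ form a set of dimension at most $mr$.*

*ii) For $g=0,1,2$, the set of $X\in\mathcal N_+$ with $\operatorname{rank}(MXM')=g<\operatorname{rank}X$ has dimension less than $mg$. For $g=0$ this means that the set is empty, so $\dim\mathcal L_+=\ell$.*

*Proof.* Fix a symmetric $X$ of rank $r$. Apply Lemma 2 with $W=(E\;\,A)'$ and $Q=\left(\begin{smallmatrix}0&X\\X&0\end{smallmatrix}\right)$. The pairs $(E,A)$ for which $X\in\mathcal N$ have codimension at least the minimum of $(d-j)(2r-j)+t(j)$ over $j\le\min\{r,d\}$. The increments of this expression are $3j+2-d-2r$, which are negative in that range. So the minimum is attained at $j=\min\{r,d\}$. Subtracting it from $t(n)-t(n-r)$, the dimension of the set of such $X$, leaves
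$$
\delta(r)=\begin{cases}mr,& r\le d,\\ \ell-t(n-r)=mr-t(r-d-1),& r\ge d.\end{cases}
$$
This proves i).

If $p\ge n$, a generic $M$ is injective and ii) is trivial. So let $p<n$ and $p\ge p_*+\frac32$. Then $d>m$. Moreover $p_*\ge\nu$, because $(d+5m)^2-9\nu^2=(d-4m)^2$.

Apply Lemma 2 again, now with $W=M'$ and $Q=X$, where $M$ is onto and $r>g$. Let $j=\operatorname{rank}(XM')$, and put
$$a=r-j,\qquad b=p-j,\qquad c=j-g .$$
Lemma 2 gives $0\le c\le a$. Also $a=\dim(\operatorname{range}X\cap\ker M)\le\kappa$. Since $r=g+a+c>g$, we have $a\ge1$. For fixed $X$, the conditions on $(E,A)$ and on $M$ are independent, so their codimensions add. For a generic triple, the matrices $X$ with these ranks therefore have dimension at most
$$f=\delta(r)-ab-t(c).$$
We must show that $f<mg$.

*Case 1: $r\ge d$ or $b\le m$.* Here $\delta(r)\le\ell-t(b)$. For $r\ge d$ this follows from $n-r=b+\kappa-a\ge b$. Otherwise it follows from $mr\le md=\ell-t(m)$. Since $a\ge c$ and $b+c=p-g$,
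$$f\le\ell-t(b)-bc-t(c)=\ell-t(p-g).$$
Now $2\ell=\nu^2+m$, while $2t(p-2)=(p-\frac32)^2-\frac14\ge\nu^2-\frac14$. For $g=1,2$ we obtain $f\le\frac m2+\frac18<mg$. For $g=0$, the identity $t(p)=t(p-2)+2p-1$ gives $f<0$.

*Case 2: $r<d$ and $b>m$.* Here
$$f-mg=mc-(b-m)a-t(c),$$
which is negative if $c=0$. If $c\ge1$, then $a\ge c$ gives
$$f-mg\le \tfrac c2\,(4m-2b-c-1).$$
So it suffices to show that $2b+c\ge4m$. If $d\ge4m$, then $\nu\ge3m$ and $p\ge3m+2$. Thus $b+c=p-g\ge3m$, and $b>m$ finishes this subcase. If $m<d<4m$, we use $c\le\kappa$ to obtain
$$2b+c=2(p-g)-c\ge3p-4-d-m>4m,$$
where the last step is $3p\ge d+5m+\frac92$. ∎

We can now prove the main result. Its exceptional set depends on neither $h$ nor $\Phi$, and the competing relation need not be generic.

**Theorem 2.** *Assume (5). A generic relation $\mathcal V$ of type $(p,m,d)$ has the following property. Let $h>0$ be arbitrary, and let $\Phi$ be an informative density that obeys $\mathcal V$. Suppose that a density $\tilde\Phi$ has the same sampled covariances and obeys a relation $\tilde{\mathcal V}$ with at most $m$ inputs and order at most $d$. Then $\tilde{\mathcal V}$ has type $(p,m,d)$ and is a rescaling of $\mathcal V$.*

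*Proof.* Tildes refer to a minimal triple for $\tilde{\mathcal V}$. By (3) and informativeness, $\mathcal L_+\subset\tilde{\mathcal L}_+$. By Lemmas 1 and 3,
$$md+t(m)=\dim\mathcal L_+\le\dim\tilde{\mathcal L}_+\le\tilde m\tilde d+t(\tilde m).$$
Hence the types agree, $\tilde{\mathcal L}_+=\mathcal L_+$, and $X\mapsto\tilde MX\tilde M'$ is injective on $\tilde{\mathcal N}_+$. Note also that the ranges of the matrices in $\mathcal L_+$ span $\operatorname{range}M$, and likewise span $\operatorname{range}\tilde M$.

We first treat $d>m$, in four steps.

*Step 1: the spaces $\mathcal V(s)$ are disjoint.* Generically $\ker E\cap\ker A=0$, so $\mathcal X(s)\cap\mathcal X(\sigma)=0$ for $s\ne\sigma$. The union of all the spaces $\mathcal X(s)+\mathcal X(\sigma)$ is a cone of dimension at most $2m+2$. By (5), either $p\ge n$, or $p\ge2m+2$ because $p_*>2m$. In both cases a generic $\ker M$ meets this cone only at zero. Consequently
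$$\mathcal V(s)\cap\mathcal V(\sigma)=0\quad\text{for }s\ne\sigma,\qquad\text{and}\qquad\operatorname{rank}M>2m.\tag{6}$$

*Step 2: matrices of rank at most two in $\mathcal N_+$.* Let
$$\Sigma:=\{v\circ w: v\in\mathcal V(s),\ w\in\mathcal V(-s),\ s\in\mathbb P\}.$$
This is a closed algebraic set, being the cone over the image of a projective variety. Let $\Sigma_0$ be the space of symmetric matrices with range in $\mathcal V(0)+\mathcal V(\infty)$. We claim that $MXM'\in\Sigma\cup\Sigma_0$ whenever $X=\alpha\circ\beta\in\mathcal N_+$.

We may take $\alpha,\beta\ne0$. The equation defining $\mathcal N$ reads
$$(A\alpha)\circ(E\beta)=-(A\beta)\circ(E\alpha).$$
If both sides vanish, then $\ker E\cap\ker A=0$ forces $\alpha$ and $\beta$ to lie both in $\mathcal X(0)$ or both in $\mathcal X(\infty)$. Otherwise unique factorization leaves two possibilities.

- $A\alpha=sE\alpha$ and $A\beta=-sE\beta$ for some $s$. Then $MXM'\in\Sigma$.
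- $A\alpha=cA\beta$ and $E\alpha=-cE\beta$ for some $c\ne0$. Then $\alpha-c\beta\in\mathcal X(0)$ and $\alpha+c\beta\in\mathcal X(\infty)$, so $MXM'\in\Sigma_0$.

This proves the claim.

*Step 3: $\tilde\Sigma\subset\Sigma$.* The set $\tilde\Sigma$ is the image of the irreducible variety of triples $(s,\alpha,\beta)$ with $\alpha\in\tilde{\mathcal X}(s)$ and $\beta\in\tilde{\mathcal X}(-s)$. This variety has dimension $2m+1$. By injectivity, a point of $\tilde\Sigma$ determines $\alpha\circ\beta$, and hence, if it is nonzero, $\alpha$ and $\beta$ up to order and reciprocal scaling. In turn, $\alpha$ determines $s$ unless $\alpha\in\ker\tilde E\cap\ker\tilde A$. The latter is a proper subspace of $\tilde{\mathcal X}(s)$, since some Kronecker block has $d_j\ge1$. So $\tilde\Sigma$ is irreducible of dimension $2m$.

The elements of $\tilde\Sigma$ lie in $\mathcal L_+$ and have rank at most two. By Lemma 3 and Step 2, they belong to $\Sigma\cup\Sigma_0$ outside a set of dimension less than $2m$. By irreducibility, $\tilde\Sigma\subset\Sigma$ or $\tilde\Sigma\subset\Sigma_0$. The second inclusion is impossible, because $\tilde\Sigma$ spans $\mathcal L_+$ and $\operatorname{rank}M>2m$.

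*Step 4: the change of frequency.* Fix $s$, and take nonzero $v\in\tilde{\mathcal V}(s)$ and $w\in\tilde{\mathcal V}(-s)$. By Step 3 and unique factorization, $v\in\mathcal V(\sigma)$ and $w\in\mathcal V(-\sigma)$ for some $\sigma$. By (6), $\sigma$ is determined by $v$ alone and also by $w$ alone. So it depends only on $s$. Writing $\sigma=\varphi(s)$ and comparing dimensions, we get
$$\tilde{\mathcal V}(s)=\mathcal V(\varphi(s)),\qquad \varphi(-s)=-\varphi(s).$$
The graph of $\varphi$ is the closed algebraic set $\{(s,\sigma):\tilde{\mathcal V}(s)=\mathcal V(\sigma)\}$, so $\varphi$ is a rational function. Comparing degrees gives $d=d\deg\varphi$, so $\varphi$ is a Möbius map. Being odd, it permutes $\{0,\infty\}$, and therefore equals $\tau s$ or $\tau/s$. Finally, $\mathcal V(\tau)=\tilde{\mathcal V}(1)$ is invariant under conjugation, so $\tau$ is real by (6).

It remains to treat $d\le m$. Then (5) says that $p\ge n$. Generically $M$ is injective and $\binom EA$ has full row rank. Since $\tilde M$ has the same range as $M$, a change of basis gives $\tilde M=M$. Then $\tilde{\mathcal N}_+=\mathcal N_+$, and passing to annihilators,
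$$\{\tilde A'K\tilde E+\tilde E'K\tilde A:K=K'\}=\{A'KE+E'KA:K=K'\}.$$
A matrix on the right has rank $2\operatorname{rank}K$. So for each $k\ne0$ there is a vector $\hat k$ with
$$(\tilde E'k)\circ(\tilde A'k)=(E'\hat k)\circ(A'\hat k).$$
In particular, $\tilde E'k$ lies in $\operatorname{range}E'$ or in $\operatorname{range}A'$. A vector space is not a union of two proper subspaces, so the same alternative holds for all $k$. Exchanging $\tilde E$ and $\tilde A$ replaces $s$ by $1/s$, so we may assume the first.

Then $\tilde E'=E'G$ and $\tilde A'=A'H$, where $G$ and $H$ are real and invertible and $Gk$ is parallel to $Hk$ for every $k$. Thus $G=\tau H$ with $\tau$ real, and $\tilde{\mathcal V}(s)=\mathcal V(\tau s)$. ∎

The integers $m$ and $d$ can also be read from the data. By Lemma 3, and Step 3 applied to $\Sigma$, the matrices of rank at most two in $\mathcal L_+$ form a set of dimension $2m$. Then $\dim\mathcal L_+=md+t(m)$ gives $d$.

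For an arbitrary environment the time scale cannot be determined, as Section V shows. For a rational environment the decay rates of the modes fix it.

**Theorem 3.** *In the setting of Theorem 2, let $d>m$. Suppose that $\Phi$ and $\tilde\Phi$ are rational, of any degrees, and that $h$ is non-pathological for both. Then $\tilde\Phi=\Phi$ and $\tilde{\mathcal V}=\mathcal V$.*

*Proof.* By Theorem 2, $\tilde{\mathcal V}(s)=\mathcal V(\varphi(s))$ with $\varphi(s)=\tau s$ or $\tau/s$. The sampled covariances determine the pairs $(e^{\lambda h},P_\lambda)$ in (4). So the stable poles of the two densities are in a correspondence $\lambda\leftrightarrow\tilde\lambda$, with $e^{\lambda h}=e^{\tilde\lambda h}$ and $P_\lambda=\tilde P_{\tilde\lambda}$. In particular, $\operatorname{Re}\lambda=\operatorname{Re}\tilde\lambda<0$.

The leading coefficient of $P_\lambda$ is a multiple of the leading Laurent coefficient of $\Phi$ at $\lambda$. Its range therefore lies in $\mathcal V(\lambda)$, and for the same reason in $\tilde{\mathcal V}(\tilde\lambda)$. By (6), $\lambda=\varphi(\tilde\lambda)$.

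If $\varphi(s)=\tau s$, taking real parts gives $\tau=1$, so $\tilde\lambda=\lambda$. If $\varphi(s)=\tau/s$, then $\lambda\tilde\lambda$ is real, which forces $\tilde\lambda=\bar\lambda$. As $\bar\lambda$ is also a pole of $\Phi$ and $h$ is non-pathological, again $\tilde\lambda=\lambda$.

Hence $\tilde\Phi=\Phi$. The range of $\Phi(s)$ then lies in $\mathcal V(s)\cap\mathcal V(\varphi(s))$, so $\varphi$ is the identity by (6). ∎

**Example 1.** Let $\zeta=M(\xi_0,\dot\xi_0,\ddot\xi_0)'$, where $\xi_0$ is a scalar process and $M$ is an unknown invertible matrix. Thus $(p,m,d)=(3,1,2)$. If $\xi_0$ has a rational spectrum, then $\Psi$ has full rank for every $h$ and shows no relation. However, every $R_k+R_k'$ has the form
$$M\begin{pmatrix}a&0&b\\0&-b&0\\b&0&c\end{pmatrix}M'.$$
For non-pathological $h$, these matrices span the whole three-dimensional space. The determinant on this space is a multiple of $b(ac-b^2)$, so it vanishes on a line and a conic. The line lies in $\Sigma_0$, and the conic is $\Sigma$. Factoring the matrices on the conic yields the directions $M(1,\pm s,s^2)'$, and hence the relation up to rescaling.

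## V. When is identification impossible?

Two relations with the same covariance span could conceivably be told apart by the positivity of spectral densities. We show that this does not happen locally.

Let $\Pi(\omega)$ be the orthogonal projection onto $\mathcal V(i\omega)$. A density that obeys $\mathcal V$ is *nondegenerate* if $\Psi$ is bounded and, for some $\gamma>0$,
$$\Phi(i\omega)\ge\gamma\,\Pi(\omega)\quad\text{for }|\omega|\le(2d+1)\pi/h .$$
An example is $\sum_jN_j(i\omega)N_j(i\omega)^*/(1+\omega^2)^{d+1}$. Adding a suitable multiple of the density $\Phi_0$ of Proposition 1 makes it informative as well.

**Lemma 4.** *Let $\Phi$ obey $\mathcal V$ and be nondegenerate. Let $\tilde{\mathcal V}$ have the same type, a triple sufficiently close to that of $\mathcal V$, and $\tilde{\mathcal L}=\mathcal L$. Then some density $\tilde\Phi$ obeys $\tilde{\mathcal V}$ and has the same sampled density $\Psi$.*

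*Proof.* Let $\eta=\sup_\omega\|\Pi(\omega)-\tilde\Pi(\omega)\|$. Since $\mathbb P$ is compact, $\eta$ tends to zero as the triples approach each other. For $\theta\in[-\pi,\pi]$, write $\tilde\Pi_k=\tilde\Pi(\omega_k)$ and $\Phi_k=\Phi(i\omega_k)$, and put
$$\Delta(\theta):=\sum_{k\in\mathbb Z}\bigl(\Phi_k-\tilde\Pi_k\Phi_k\tilde\Pi_k\bigr).$$
This is a Hermitian element of $\mathcal L$ with norm at most $2\eta h\operatorname{tr}\Psi(e^{i\theta})$.

Consider the operator
$$Y\mapsto\sum_{|k|\le d}\tilde\Pi_kY\tilde\Pi_k$$
on $\mathcal L$, with the Frobenius inner product. It is a sum of orthogonal projections onto subspaces that span $\mathcal L$, by Lemma 1. So it is positive definite. By compactness, its inverse is bounded uniformly in $\theta$ and in $\tilde{\mathcal V}$ near $\mathcal V$.

Let $Y(\theta)$ be the preimage of $\Delta(\theta)$. It is Hermitian, it is uniformly $O(\eta)$, and $Y(-\theta)=\overline{Y(\theta)}$. Define
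$$\tilde\Phi(i\omega_k):=\begin{cases}\tilde\Pi_k\bigl(\Phi_k+Y(\theta)\bigr)\tilde\Pi_k,&|k|\le d,\\ \tilde\Pi_k\Phi_k\tilde\Pi_k,&|k|>d.\end{cases}$$
For $|k|\le d$ we have $\tilde\Pi_k\Phi_k\tilde\Pi_k\ge\gamma(1-\eta)\tilde\Pi_k$. So $\tilde\Phi\ge0$ for small $\eta$. It is the density of a real process that obeys $\tilde{\mathcal V}$, and $\sum_k\tilde\Phi(i\omega_k)=\sum_k\Phi_k$. ∎

The lemma applies to $\mathcal V(\tau s)$ for $\tau$ near one. Thus the free time scale in Theorem 2 cannot be removed. Below the threshold, more than the time scale is lost.

**Theorem 4.** *Let $p\le p_*-\frac12$. A generic relation $\mathcal V$ of type $(p,m,d)$ has the following property. Let $h>0$ be arbitrary, and let $\Phi$ be a nondegenerate density that obeys $\mathcal V$. Then there are relations of the same type, arbitrarily close to $\mathcal V$ and not rescalings of it, that are obeyed by processes with the same sampled covariances. If $d\ge2(p-m)$, which is automatic for $d\ge4m$, then every relation of the same type that is close enough to $\mathcal V$ is obeyed by such a process.*

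*Proof.* Since $p_*\le n$, we have $\kappa\ge1$. Note that $d-2\kappa=2(p-m)-d$. Note also that $\nu\le m+d/2$ for $d\ge4m$, and $\nu\geq m+d/2$ for $d\le4m$. In particular, $d\ge4m$ implies $d>2(p-m)$.

We first check that $\chi_\varepsilon\le t_\varepsilon(\mu)$ for both signs. Suppose that $d>2(p-m)$. Then $p+\frac12\le\nu$: for $d\ge4m$ this is the hypothesis, and otherwise it follows from $p+\frac12\le m+d/2$. Hence
$$2\chi_\varepsilon=p^2-\nu^2+\varepsilon(p-m)<0 .$$
Suppose instead that $d\le2(p-m)$. Then $d<4m$ and $3p\le d+5m-\frac32$, and so
$$2t_\varepsilon(\mu)-2\chi_\varepsilon=\kappa\,(d+5m-3p-\varepsilon)>0 .$$
By Theorem 1, all laws are therefore elementary.

If $d\ge2(p-m)$, then $\mu=0$ and there are no nonzero laws. So $\mathcal L=\mathbb C^{p\times p}$. This persists for nearby triples, and Lemma 4 gives the last claim.

In general, $E\ker M\not\subset A\ker M$. Otherwise the pencil would map $\ker M$ into a space of no larger dimension, and some $\mathcal X(s)$ would meet $\ker M$ nontrivially, contrary to minimality. Choose a real vector $w\in E\ker M\setminus A\ker M$, and a real vector $l$ such that $l'$ does not vanish on $\ker A$. For small real $\eta\ne0$, consider the minimal triple $(E,\tilde A,M)$ with
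$$\tilde A=A+\eta\,wl'.$$
Since $k'w=0$ for all $k\in\mathcal K$, every elementary law still satisfies (2). Thus $\tilde{\mathcal L}\subset\mathcal L$. The space $\tilde{\mathcal N}$ varies continuously with $\eta$, so the dimension of $\tilde{\mathcal L}$ cannot drop for small $\eta$. Hence $\tilde{\mathcal L}=\mathcal L$, and Lemma 4 applies.

It remains to show that $\tilde{\mathcal V}$ is not a rescaling. The space $\ker\tilde A$ contains a vector $\xi$ with $l'\xi\ne0$, since otherwise it would lie in the $(m-1)$-dimensional space $\ker A\cap\ker l'$. For this vector,
$$A\xi=-\eta(l'\xi)\,w\notin A\ker M,$$
and so $M\xi\notin\mathcal V(0)$. Thus $\tilde{\mathcal V}(0)\ne\mathcal V(0)$, while $\tilde{\mathcal V}(\infty)=\mathcal V(\infty)$. A rescaling, however, preserves the unordered pair $\{\mathcal V(0),\mathcal V(\infty)\}$. ∎

If the processes are taken to be Gaussian, their samples have the same distribution. No statistical procedure can then distinguish these relations.

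**Example 2.** Take one input and one output, with $T$ generic of order $d\ge2$. Theorem 1 shows that there are no nonzero laws. By Lemma 4, for any $h$ and any nondegenerate spectrum, every transfer function of order $d$ close enough to $T$ is consistent with the samples. Now record a second output, with $d=2$. We are then in the situation of Example 1, and the relation is determined up to rescaling.

## VI. Concluding remarks

The aliasing problem goes back to Phillips [3] and to Hansen and Sargent [4]. The effect of sampling on distributed lags was studied by Sims [11]. The usual remedies restrict a finite-dimensional model of the whole process, by a bound on its frequencies [6], by linear restrictions [3], [5], or by sparsity [7]. The lifting procedure of [1], [2] also works with such a model. In Theorem 2 only the relation has finite order, and the spectrum that drives it is unknown and need not be rational.

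Several ingredients have precedents. Georgiou [12] showed that state covariances lie in a subspace fixed by the dynamics, whatever the input spectrum; see also [13]. Lemma 1 is a version of this fact, and (2) is the classical equation for lossless supply rates [14]. Structure shared by many lagged covariances is the basis of second-order blind source separation [15]. The recovery of a curve with an automorphism from bilinear equations appears in the work of Artin, Tate and Van den Bergh [16]. Theorem 1 is akin to maximal rank theorems for quadrics containing a curve [17], although here maximal rank can fail because of the elementary laws. To our knowledge, the count in Theorem 1, the threshold (1) and Theorems 2–4 are new.

Above the threshold, and under the hypotheses of Theorem 2, the results suggest the following procedure.

a) Form the span of the symmetrized sampled covariances.

b) Find its matrices of rank at most two and factor them, to obtain the relation up to rescaling.

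c) If the hypotheses of Theorem 3 hold, use the decay rates of the sampled modes to fix the time scale.

The lags play no role in a) and b). Covariances from several operating regimes of the same relation may therefore be pooled, even if each is a zero-lag covariance, provided that together they span $\mathcal L_+$.

Some limitations remain. For $m>1$, informativeness is a real restriction. By the Cayley–Hamilton theorem, a single rational model needs at least $md+m(m+1)/2$ states to meet it, so the smallest models treated in [1] are not covered. We have assumed exact covariances and no observation noise. Step b) is a system of polynomial equations, for which we claim no efficient algorithm. Finally, for $d>m$, Theorems 2 and 4 leave open the at most two integers $p$ with $p_*-\frac12<p<\min\{d+m,\,p_*+\frac32\}$.
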